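\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\ones}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}

\title{A short proof of polynomial-time convergence\\ for log-domain interior-point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-domain interior-point methods solve a convex quadratic program by following its central path in logarithmic coordinates. Permenter showed that, with $m$ inequalities, a short-step version reduces the centering parameter by a constant factor in $\mathcal O(\sqrt m)$ Newton steps. We give a short, self-contained proof of this theorem, with the same constants and slightly weaker hypotheses. A difference of two squares shows that a Newton step taken at distance $r$ from its target ends within distance $e^r-1-r$ of it. This bound is sharp, and it replaces the divergence analysis in the original proof.
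\end{abstract}

\section{Introduction}

Consider the convex quadratic program (QP)
\begin{equation}\label{qp}
\begin{aligned}
\text{minimize}\quad &\tfrac12 x^TWx+c^Tx\\
\text{subject to}\quad &Ax+b\ge0
\end{aligned}
\end{equation}
over $x\in\mathbb R^n$, with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ and symmetric $W\succeq0$. Its \emph{central path} consists of the solutions, for $\mu>0$, of
\begin{equation}\label{cp}
s=Ax+b,\qquad A^T\lambda=Wx+c,\qquad s,\lambda>0,\qquad s\circ\lambda=\mu\ones.
\end{equation}
Here $\circ$ is the entrywise product and $\ones$ is the all-ones vector. Powers and other scalar functions also act on vectors entrywise, and $\|\cdot\|$ is the Euclidean norm. An interior-point method approaches a solution of~\eqref{qp} by following this path as $\mu$ decreases. We adopt the standing hypotheses of~\cite{logdomain}.

\begin{ass}\label{ass}
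Some $x$ satisfies $Ax+b>0$, the objective has bounded sublevel sets on the feasible region, and $A^TA+W\succ0$.
\end{ass}

\subsection{Log-domain interior-point methods}

The substitution $(s,\lambda)=\sqrt\mu\,(e^{-v},e^v)$, with $v\in\mathbb R^m$, disposes of the last two conditions in~\eqref{cp} and leaves
\begin{equation}\label{logcp}
\sqrt\mu\,e^{-v}=Ax+b,\qquad \sqrt\mu\,A^Te^v=Wx+c.
\end{equation}
Permenter's log-domain methods~\cite{logdomain} alternate between decreasing $\mu$ and taking Newton steps on~\eqref{logcp}. The main theorem of that paper~\cite[Theorem~3.1]{logdomain} establishes polynomial-time convergence: a short-step method follows the path from $\mu_0$ to $\mu_f$ in $\mathcal O(\sqrt m\log(\mu_0/\mu_f))$ Newton steps. This is the theorem we reprove. The separate results of~\cite{logdomain} on damped steps and the long-step method are neither used nor revisited.

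\subsection{Prior work}

Iteration bounds of order $\sqrt m$ are classical for methods that update $s$ and $\lambda$ additively; see, e.g.,~\cite{wright}. For log-domain updates, the only proof we know is that of~\cite{logdomain}, which builds on the analysis of geodesic methods for linear objectives in~\cite{geodesic}. It controls the distance to the central path indirectly, by estimating the decrease of a \emph{divergence} along the Newton direction. Log-domain methods have also been applied to model predictive control~\cite{mpc} and quadratic games~\cite{games}.

From~\cite{logdomain,geodesic} we keep the use of the standard monotonicity inequality (Lemma~\ref{mono}), the bound on the distance between centered points (Lemma~\ref{path}), and the induction over outer iterations. All three are proved below. Writing a monotonicity inequality as a difference of squares is a device that goes back to Minty~\cite{minty}. What we add is its application to the log-domain Newton step, where it bounds the new error directly.

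\subsection{Outline of contributions}

Section~\ref{sec:newton} proves the one-step error bound, and Section~\ref{sec:alg} deduces the main theorem. Section~\ref{sec:compare}, which is not part of the proof, identifies the arguments that have been eliminated and shows that the error bound is sharp.

\section{Newton's method}\label{sec:newton}

We first recall the target of Newton's method and the direction obtained by linearizing~\eqref{logcp}.

\begin{defn}[\cite{logdomain}]
Let $\mu>0$. The \emph{centered point} $\hat v(\mu)$ is the $v$-component of a solution of~\eqref{logcp}. For $v\in\mathbb R^m$, the \emph{Newton direction} $d(v,\mu)$ is the $d$-component of the solution $(d,x)$ of
\begin{equation}\label{newton}
\sqrt\mu\,e^{-v}\circ(\ones-d)=Ax+b,\qquad
\sqrt\mu\,A^T\bigl(e^v\circ(\ones+d)\bigr)=Wx+c.
\end{equation}
\end{defn}

Both are well defined under Assumption~\ref{ass}, for the usual reasons. Eliminating $d$ from~\eqref{newton} leaves a linear system in $x$ with matrix $W+A^T\operatorname{diag}(e^{2v})A\succ0$. Next, a convex objective with bounded sublevel sets grows at least linearly on the feasible region. Subtracting $\mu\sum_i\log(Ax+b)_i$ from it therefore gives a function that attains its minimum on $\{x:Ax+b>0\}$, and stationarity at the minimizer is~\eqref{cp}. Uniqueness of $\hat v(\mu)$ is the case $k=1$ of Lemma~\ref{path}, whose proof applies to any two solutions of~\eqref{logcp}.

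\subsection{Monotonicity}

Let $\mathcal F$ be the set of pairs $(s,\lambda)$ that satisfy $s=Ax+b$ and $A^T\lambda=Wx+c$ for some $x$, with no sign constraints. From here on, we need only one fact about the QP.

\begin{lem}\label{mono}
If $(s,\lambda),(s',\lambda')\in\mathcal F$, then $\langle s-s',\lambda-\lambda'\rangle\ge0$.
\end{lem}
\begin{proof}
For the corresponding $x$ and $x'$, the inner product is
$\langle x-x',A^T(\lambda-\lambda')\rangle=\langle x-x',W(x-x')\rangle\ge0$.
\end{proof}

\subsection{Local quadratic convergence}

The ideal step from $v$ is $\hat v(\mu)-v$. Monotonicity forces the Newton direction to agree with it up to terms of second order.

\begin{thm}\label{step}
Let $\mu>0$, $v\in\mathbb R^m$ and $r=\|v-\hat v(\mu)\|$. Then
\[
\|v+d(v,\mu)-\hat v(\mu)\|\le e^r-1-r.
\]
If $r\le1$, the right-hand side is at most $r^2$.
\end{thm}
\begin{proof}
Write $u=\hat v(\mu)-v$ and $d=d(v,\mu)$. By~\eqref{logcp} and~\eqref{newton}, the set $\mathcal F$ contains
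\[
\sqrt\mu\,\bigl(e^{-v}\circ e^{-u},\;e^v\circ e^u\bigr)
\qquad\text{and}\qquad
\sqrt\mu\,\bigl(e^{-v}\circ(\ones-d),\;e^v\circ(\ones+d)\bigr).
\]
Apply Lemma~\ref{mono} to these pairs. The factors $e^{-v}$ and $e^v$ cancel, and $e^{\pm u}=\cosh u\pm\sinh u$ gives
\begin{equation}\label{squares}
0\le\langle e^{-u}-\ones+d,\;e^u-\ones-d\rangle
=\|\cosh u-\ones\|^2-\|\sinh u-d\|^2.
\end{equation}
Thus $d$ lies within $\|\cosh u-\ones\|$ of $\sinh u$. By the triangle inequality and $\|u^j\|\le\|u\|^j$,
\begin{equation}\label{series}
\|d-u\|\le\|\cosh u-\ones\|+\|\sinh u-u\|
\le\sum_{j\ge2}\frac{r^j}{j!}=e^r-1-r.
\end{equation}
For $r\le1$, the sum is at most $(e-2)r^2\le r^2$.
\end{proof}

\section{Short-step algorithm}\label{sec:alg}

The algorithm of~\cite{logdomain} has two parameters, a reduction factor $k>1$ and a number $N$ of Newton steps per reduction.

\begin{center}
\begin{tabular}{l}
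\textbf{Procedure} \texttt{shortstep}$(v_0,\mu_0,\mu_f)$\\
\quad $(v,\mu)\leftarrow(v_0,\mu_0)$\\
\quad \textbf{while} $\mu>\mu_f$\\
\qquad $\mu\leftarrow\mu/k$\\
\qquad \textbf{repeat} $N$ times: $v\leftarrow v+d(v,\mu)$\\
\quad \textbf{return} $(v,\mu)$
\end{tabular}
\end{center}

The parameters are chosen using the function
\[
q(t):=2(\cosh t-1)=t^2+\frac{2t^4}{4!}+\frac{2t^6}{6!}+\cdots
\]
and its increasing inverse $q^{-1}$ on $[0,\infty)$. The series shows that
\begin{equation}\label{q}
t^2\le q(t),\qquad q(t/\sqrt m)\le q(t)/m.
\end{equation}
A second use of monotonicity bounds how far the target moves when $\mu$ is reduced (cf.~\cite[Lemma~3.1]{logdomain}).

\begin{lem}\label{path}
For all $\mu,k>0$, we have $\|\hat v(\mu)-\hat v(\mu/k)\|^2\le m\,q(\tfrac12\log k)$.
\end{lem}
\begin{proof}
Write $v=\hat v(\mu/k)$, $u=\hat v(\mu)-v$ and $t=\frac12\log k$. Apply Lemma~\ref{mono} to $\sqrt\mu\,(e^{-v-u},e^{v+u})$ and $\sqrt{\mu/k}\,(e^{-v},e^v)$, and divide by $\mu/k$. This gives
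\[
0\le\langle e^te^{-u}-\ones,\;e^te^u-\ones\rangle
=e^t\sum_{i=1}^m\bigl(q(t)-q(u_i)\bigr)
\le e^t\bigl(m\,q(t)-\|u\|^2\bigr).\qedhere
\]
\end{proof}

We can now prove the main theorem. The statement in~\cite[Theorem~3.1]{logdomain} is the case $\theta\le\frac12$ and $v_0=\hat v(\mu_0)$.

\begin{thm}\label{main}
Let $0<\theta<1$ and $0<\epsilon<q^{-1}(\theta)$, and put $\zeta=q^{-1}(\theta)-\epsilon$ and $\gamma=2q^{-1}(\zeta^2)$. Choose $N$ and $k$ so that
\[
\theta^{2^N}\le\epsilon^2,\qquad \tfrac12\log k=q^{-1}(\zeta^2/m).
\]
Run \texttt{shortstep} with $\mu_0\ge\mu_f>0$ and $\|v_0-\hat v(\mu_0)\|\le\epsilon$. Then:
\begin{enumerate}[label=(\alph*)]
\item It takes at most $N\bigl\lceil\gamma^{-1}\sqrt m\,\log(\mu_0/\mu_f)\bigr\rceil$ Newton steps.
\item It returns $(v,\mu)$ with $\mu\le\mu_f$ and $\|v-\hat v(\mu)\|\le\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
By~\eqref{q}, we have $q\bigl(\gamma/(2\sqrt m)\bigr)\le\zeta^2/m=q(\frac12\log k)$, so $\log k\ge\gamma/\sqrt m>0$. The while loop makes $\lceil\log(\mu_0/\mu_f)/\log k\rceil$ passes of $N$ steps each and exits with $\mu\le\mu_f$. This proves (a).

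For (b), it suffices to show that each pass preserves the inequality $\|v-\hat v(\mu)\|\le\epsilon$. If it holds at the start of a pass, then Lemma~\ref{path} and~\eqref{q} give
\[
\|v-\hat v(\mu/k)\|\le\epsilon+\zeta=q^{-1}(\theta)\le\sqrt\theta<1.
\]
By Theorem~\ref{step}, each Newton step takes this distance to at most its square. After $N$ steps it is at most $(\sqrt\theta)^{2^N}\le\epsilon$.
\end{proof}

\section{Comparison with the divergence analysis}\label{sec:compare}

\subsection{Arguments no longer needed}

Let $u$ and $d$ be as in the proof of Theorem~\ref{step}. The divergence between $v+td$ and $\hat v(\mu)$ is $f(t)=\sum_iq(u_i-td_i)$. In~\cite{logdomain}, monotonicity is used to show that $f'(0)+f(0)+\|d\|^2\le0$. Expanding the squares shows that this is the same inequality as~\eqref{squares}. There it is read as a bound on a slope, and five further steps lead to a bound on distance:
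\begin{enumerate}
\item a bound on $f''$ over an interval~\cite[Lemma~2.2]{logdomain};
\item a Taylor estimate, applied at the first $t>0$ with $f(t)=f(0)$ and again at $t=1$, which gives $f(1)\le\frac12\|d\|_\infty^2f(0)$ for small $d$~\cite[Theorem~2.2]{logdomain};
\item the bound $\|d\|^2\le f(0)(1+\|d\|)$, obtained from a gradient estimate and the factorization of a quartic~\cite[Lemma~2.3]{logdomain};
\item their combination into $f(1)\le f(0)^2$ for $f(0)\le\frac12$~\cite[Theorem~2.4]{logdomain};
\item a two-sided comparison of divergence with distance~\cite[Lemma~3.2]{geodesic}.
\end{enumerate}
Once~\eqref{squares} is read as placing $d$ in a ball, the single line~\eqref{series} replaces all five.

The conclusion of the fourth step can still be recovered, and on the larger region $f(0)\le1$. There $|u_i|\le1$, so comparing series gives $|\sinh u_i-u_i|\le\frac13(\cosh u_i-1)$. The first inequality in~\eqref{series} then yields $\|d-u\|\le\frac43\sum_i(\cosh u_i-1)=\frac23f(0)$. Since $q(t)\le2t^2$ for $|t|\le1$, we get $f(1)\le\frac89f(0)^2$.

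\subsection{Sharpness}

The bound $e^r-1-r$ is attained for every $m$ and every $r\ge0$. Consider minimizing $\ones^Tx$ subject to $x\ge0$. The second equations of~\eqref{logcp} and~\eqref{newton} become $\sqrt\mu\,e^{v+u}=\ones$ and $\sqrt\mu\,e^v\circ(\ones+d)=\ones$, so $d=e^u-\ones$. Choosing $v$ so that $u=(r,0,\dots,0)$ gives $\|d-u\|=e^r-1-r$.

\end{document}
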